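# Dual Bounds from Approximate Heuristics for Early Stopping in Symmetric Gaussian Mixed Integer Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned stopping rules for mixed-integer solvers are calibrated on solved instances, so they apply only where optimality can already be proved. We remove this requirement for families with a fixed feasible set, Gaussian costs, and a short, known list of symmetry orbits. Our method runs a primal heuristic on perturbed costs and turns its feasible solutions into a lower confidence bound on the expected optimal value. The bound is valid however poor the heuristic is. It is nearly tight if the feasible solutions are not too clustered and the heuristic is nearly optimal on the perturbed instances. The heuristic never has to find an exact optimum. For max-cut with standard Gaussian weights on any large connected graph of bounded average degree, a heuristic with relative error $\tilde O(\epsilon^6)$ yields a bound with relative error $\epsilon$. At fixed confidence, the number of calls is a polynomial in $1/\epsilon$, of high degree, that does not depend on the size of the graph.

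## 1 Introduction

Many applications of mixed-integer optimization solve the same model repeatedly with changing costs. A branch-and-bound solver has two tasks on each instance: to find a good solution, and to prove a lower bound that shows the solution is good. The second task often takes most of the time, and on large instances it may never finish.

Clarke and Stellato (2026) replace the proof by a statistical guarantee. They predict the optimality gap from the solver state and calibrate a stopping threshold by conformal prediction. Error probability $\alpha$ requires the optimal values of at least $1/\alpha-1$ calibration instances. As they observe, the method therefore cannot reach problems that solvers are unable to finish.

On such problems we can run a heuristic, but we cannot tell how far its solutions are from optimal. A feasible solution gives an upper bound on the optimal value, and appears to say nothing about lower bounds.

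In this paper we show that feasible solutions do give lower bounds for a distribution of instances. Fix a solution $x$. The costs for which $x$ is optimal form a convex set, and every other feasible solution supplies a valid cut for that set. Cuts bound from above the probability that $x$ is both optimal and cheap. Summing over $x$ bounds the expected optimal value from below, and symmetry reduces the sum to one term per orbit.

For a fixed feasible set and Gaussian costs, we prove three results.

1. The expected optimal value has a dual description as a sum of log-concave integrals, with an explicit error bound (Theorem 4.1).
2. Each integral can be bounded from the safe side using arbitrary valid cuts. The loss is proportional to the slack of the cuts, up to a logarithm and a discretization term, and does not depend on the dimension (Theorem 4.2).
3. If the orbits are known, any heuristic gives a valid statistical lower bound, at a cost nearly linear in the number of orbits. The bound is nearly tight when solutions are not too clustered and the heuristic is nearly optimal on our queries (Theorem 5.1).

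On large sparse max-cut and weighted constraint satisfaction problems with Gaussian costs, this gives a stopping rule that needs no solved instance. With an accurate enough heuristic, it returns an $\epsilon$-optimal solution with high probability, and stops no later than an observer who knows the optimum and waits for gap $\epsilon/2$ (Corollary 6.1).

## 2 Related works

### 2.1 Early stopping and certification

The closest work is that of Clarke and Stellato (2026). It allows any instance distribution but needs solved instances. Zhang et al. (2026) calibrate early termination for vector search. Extreme-value methods estimate the optimum from repeated heuristic runs (Golden and Alt, 1979), but their validity depends on the heuristic (Giddings et al., 2014).

Certificates for individual instances can be harder to obtain than good solutions. Bandeira et al. (2020) give evidence of this for Gaussian max-cut on the complete graph. Anderson et al. (2026) study certifiable near-optimality for random constraint satisfaction.

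Our bound concerns a distribution, and is closer to program self-testing (Blum et al., 1993). Mahmoody and Xiao (2010) give testers for NP that use nonuniform advice. Our method uses no advice and applies to approximate programs, but only on symmetric Gaussian families.

### 2.2 Expected optima and normalizing constants

Interpolation bounds the expected optimum of mean-field models and of models on random graphs (Guerra, 2003; Franz and Leone, 2003). It does not cover an arbitrary given graph. Our dual develops the idea of restricting a first moment to locally optimal solutions (Dubois and Boufkhad, 1997; Kirousis et al., 1998). Here a black-box heuristic replaces the local moves.

We analyze Langevin dynamics by the convex optimization argument of Durmus et al. (2019). We estimate entropy through the drift of Föllmer (1985), as in likelihood bounds for diffusion models (Song et al., 2021). Grosse et al. (2015) bound normalizing constants from above given an exact sample. Theorem 4.2 needs neither an exact sample nor exact values of the integrand.

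## 3 Parametric mixed integer optimization

This section defines the problem families, their symmetries, and our access to the heuristic.

### 3.1 Gaussian cost families

Let $\mathcal X\subset\mathbf R^m$ be finite, for example the vertex set of a bounded mixed-integer hull. Let $\gamma$ be the standard Gaussian law on $\mathbf R^p$. We consider

$$z^\star(\theta)=\min_{x\in\mathcal X}c(\theta)^Tx,\qquad c(\theta)=c_0+C\theta,\qquad \theta\sim\gamma .$$

Write $\bar z=\mathbf E z^\star(\theta)$, and let $s_x(\theta)=c(\theta)^Tx-z^\star(\theta)$ be the suboptimality of $x$. The function $s_x$ is convex. Define

$$a_x=C^Tx,\qquad R=\max_{x\in\mathcal X}\|a_x\|,\qquad w=\sqrt{2\log(2|\mathcal X|)},\qquad A(\theta)=\max_{x\in\mathcal X}|a_x^T\theta| ,$$

and assume $R>0$. Both $z^\star$ and $A$ are $R$-Lipschitz, and $\mathbf EA\le Rw$. We measure errors in units of $Rw$. We measure clustering by

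$$N(r)=\max_{x\in\mathcal X}\#\{y\in\mathcal X\mid \|a_y-a_x\|\le r\}.$$

Gaussian concentration states that every $\Lambda$-Lipschitz function $\varphi$ satisfies

$$\mathbf E_\gamma e^{\varphi}\le \exp(\mathbf E_\gamma\varphi+\Lambda^2/2),\qquad \operatorname{Var}_\gamma\varphi\le\Lambda^2. \tag{1}$$

### 3.2 Symmetry

A *symmetry* is a permutation $\pi$ of $\mathcal X$ such that, for some orthogonal matrix $O$ and all $x$,

$$c_0^T\pi(x)=c_0^Tx,\qquad a_{\pi(x)}=Oa_x .$$

It preserves the joint law of the objective values. Individual instances need not have any symmetry.

**Assumption 3.1.** A group of symmetries has orbits $\mathcal O_1,\dots,\mathcal O_J$. We know the size of each orbit and a representative $x_j\in\mathcal O_j$.

Section 6 gives families with exponentially many solutions and $J=1$.

### 3.3 Primal heuristics

A *heuristic* is a randomized algorithm that maps $\theta$ to a point of $\operatorname{conv}\mathcal X$. Calls use fresh randomness and share no memory. A solver with a time limit is an example.

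Let $x^\circ$ be a representative minimizing $c_0^Tx_j$. It is optimal at $\theta=0$. Whenever the heuristic finds nothing better than $x^\circ$, we use $x^\circ$ as its answer. We count heuristic calls, and assume exact real arithmetic and Gaussian sampling.

## 4 Dual bounds from feasible solutions

We first express $\bar z$ through log-concave integrals. We then show how to bound these integrals with inexact cuts.

### 4.1 Duality for the expected optimum

For a convex Lipschitz function $F$, let $\Phi(F)=-\log\mathbf E_\gamma e^{-F}$. For $\lambda,\beta>0$ define

$$F_x(\theta)=\lambda\, c(\theta)^Tx+\beta s_x(\theta),\qquad D(\lambda,\beta)=-\frac1\lambda\log\sum_{x\in\mathcal X}e^{-\Phi(F_x)} .$$

The following theorem does not use symmetry.

**Theorem 4.1.** *For all $\lambda,\beta>0$ we have $D(\lambda,\beta)\le\bar z$. If $r>0$ and $\beta>\beta_0=4Rw/r^2$, then*

$$D(\lambda,\beta)\ge\bar z-\lambda R^2-\frac1\lambda\log\frac{\beta N(r)}{\beta-\beta_0}.$$

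*In particular, $\sup D=\bar z$ when the vectors $a_x$ are distinct.*

*Proof.* Keeping only the term of an optimal solution gives $\sum_xe^{-F_x(\theta)}\ge e^{-\lambda z^\star(\theta)}$. Jensen's inequality then gives $D\le\bar z$.

For the other direction, define

$$G(t)=\sum_x\mathbf E\big[e^{-\lambda c(\theta)^Tx}\,\mathbf 1\{s_x(\theta)\le t\}\big],$$

so that $e^{-\lambda D}=\int_0^\infty\beta e^{-\beta t}G(t)\,dt$. Fix $t>0$ and put $\tau=2t/r^2$. Let $y(\theta')$ minimize $c(\theta')^Ty+\tau\|a_y\|^2/2$ over $\mathcal X$, with a fixed rule for ties.

At $\theta'=\theta-\tau a_x$, this objective equals

$$c(\theta)^Ty+\frac\tau2\|a_y-a_x\|^2-\frac\tau2\|a_x\|^2 .$$

If $s_x(\theta)\le t$, then $x$ has a strictly smaller objective than every $y$ with $\|a_y-a_x\|>r$. Hence $\|a_{y(\theta')}-a_x\|\le r$.

Now change variables from $\theta$ to $\theta'$ in the term of $x$. The ratio of Gaussian densities is

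$$\exp(-\tau a_x^T\theta'-\tau^2\|a_x\|^2/2)\le e^{\tau A(\theta')}.$$

Also $c(\theta)^Tx=c(\theta')^Tx+\tau\|a_x\|^2\ge z^\star(\theta')$. For each $\theta'$, at most $N(r)$ solutions $x$ satisfy $\|a_{y(\theta')}-a_x\|\le r$. Summing over $x$ and using (1) gives

$$G(t)\le N(r)\,\mathbf Ee^{-\lambda z^\star+\tau A}\le N(r)\exp\big(-\lambda\bar z+\tau Rw+\lambda^2R^2+\tau^2R^2\big).$$

If $\tau R\le w$, then $\tau Rw+\tau^2R^2\le2\tau Rw=\beta_0t$, and so

$$G(t)\le N(r)\exp(-\lambda\bar z+\lambda^2R^2+\beta_0t).$$

If $\tau R>w$, the same bound follows from $G(t)\le|\mathcal X|\,\mathbf Ee^{-\lambda z^\star}$, from (1), and from $|\mathcal X|\le e^{w^2/2}\le e^{\beta_0t}$. Integrating over $t$ proves the inequality.

For the last claim, choose $r$ with $N(r)=1$, let $\beta\to\infty$, and then let $\lambda\to0$. ∎

Evaluating $F_x$ requires the optimal value. However, any feasible answer $y$ at $\theta$ gives the affine minorant

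$$\ell(\theta')=\lambda\,c(\theta')^Tx+\beta\,c(\theta')^T(x-y)\le F_x(\theta')\quad\text{for all }\theta'. \tag{2}$$

Its slack at the query point is $F_x(\theta)-\ell(\theta)=\beta s_y(\theta)$. Both $F_x$ and $\ell$ are $(\lambda+2\beta)R$-Lipschitz.

### 4.2 Integration with inexact cuts

Let $F$ be any convex $\Lambda$-Lipschitz function. A *cut oracle* is a memoryless randomized procedure that, given $\theta$, returns an affine function $\ell\le F$ with $\|\nabla\ell\|\le\Lambda$. For integrability, we assume that its slack $F(\theta)-\ell(\theta)$ grows at most linearly in $\|\theta\|$. The cuts (2) have this property.

Fix an integer $K\ge1$, and put $h=1/K$ and $\xi=\Lambda^2/K$.

**The chain.** Draw $\theta_0\sim\gamma$ and set $d_0=0$. For $i=0,\dots,K^2-1$, obtain a cut $\ell_i$ at $\theta_i$, draw a fresh $\zeta_i\sim\gamma$, and set

$$\theta_{i+1}=e^{-h}(\theta_i-h\nabla\ell_i)+\sqrt{1-e^{-2h}}\,\zeta_i,\qquad d_{i+1}=e^{-h}(d_i-h\nabla\ell_i).$$

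Output $(\theta,\ell,d)=(\theta_I,\ell_I,d_I)$ for an independent uniform $I\in\{0,\dots,K^2-1\}$. Induction, using $e^{-h}(1+h)\le1$, gives

$$\|d\|\le\Lambda,\qquad \theta-d\sim\gamma. \tag{3}$$

**The score.** Run the chain for $F$ to obtain $(\theta,\ell,d)$. Draw a Brownian bridge $Y$ on $[0,1]$ from $0$ to $\theta$, and write $Y_k=Y(k/K)$. For $k=0,\dots,K-1$ define

$$\sigma_k=\sqrt{1-k/K},\qquad F^{(k)}(y)=F(Y_k+\sigma_ky).$$

This function is $\sigma_k\Lambda$-Lipschitz and inherits a cut oracle from $F$. Run $K$ independent chains for it. Let $u_k$ be the average of their outputs $d$, divided by $\sigma_k$. Then $\|u_k\|\le\Lambda$, and $u_k$ depends only on $Y_k$ and fresh randomness. The score is

$$S=\ell(\theta)+Z,\qquad Z=\sum_{k=0}^{K-1}\Big(u_k^T(Y_{k+1}-Y_k)-\frac{\|u_k\|^2}{2K}\Big).$$

One score takes at most $2K^4$ calls.

**Theorem 4.2.** *For every cut oracle, $\mathbf ES\le\Phi(F)+\xi$. If each call has expected slack at most $\Delta$, where the expectation includes the random query point, then*

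$$\mathbf ES\ge\Phi(F)-(9+4\log K)(\Delta+\xi).$$

Let $\nu_F$ be the probability law proportional to $e^{-F}\gamma$. Let $W_2$ be the quadratic Wasserstein distance. We use five standard facts, for laws with finite second moments.

- **(a)** The Gibbs variational principle states that $\mathbf E_\mu\varphi\le\mathrm{KL}(\mu\|\nu)+\log\mathbf E_\nu e^\varphi$. Moreover,
$$\mathbf E_\mu F+\mathrm{KL}(\mu\|\gamma)=\Phi(F)+\mathrm{KL}(\mu\|\nu_F).$$
- **(b)** For convex $F$, including $F=0$, we have $W_2^2(\mu,\nu_F)\le2\,\mathrm{KL}(\mu\|\nu_F)$ (Talagrand, 1996; Otto and Villani, 2000). This also bounds the squared distance between the means.
- **(c)** The logarithmic Sobolev inequality (Gross, 1975) gives $\mathrm{KL}(\nu_F\|\gamma)\le\Lambda^2/2$. By (b), $W_2^2(\gamma,\nu_F)\le\Lambda^2$.
- **(d)** Let $\mu'$ be the law of $e^{-h}X+\sqrt{1-e^{-2h}}\,\zeta$ for independent $X\sim\mu$ and $\zeta\sim\gamma$. The evolution variational inequality for the Ornstein–Uhlenbeck flow (Ambrosio et al., 2008, Section 11.2) gives
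$$W_2^2(\mu',\nu)\le W_2^2(\mu,\nu)+2h\big(\mathrm{KL}(\nu\|\gamma)-\mathrm{KL}(\mu'\|\gamma)\big).$$
- **(e)** Let $Y$ be a Brownian bridge from $0$ to $\theta\sim\mu$, where $\mathrm{KL}(\mu\|\gamma)<\infty$. Then
$$v(t)=\mathbf E[\theta-Y(t)\mid Y(t)]/(1-t)$$
is a martingale on $[0,1)$. The law of $Y$ on $[0,t]$ has relative entropy $\frac12\int_0^t\mathbf E\|v(s)\|^2ds$ with respect to Wiener measure (Föllmer, 1985; Lehec, 2013).

The next lemma shows that the usual convergence inequality for the chain survives with inexact cuts, provided that we replace function values by cut values.

**Lemma 4.3.** *Let $\mu$ be the law of the output $\theta$ of the chain. For every cut oracle,*

$$\mathbf E\ell(\theta)+\mathrm{KL}(\mu\|\gamma)\le\Phi(F)+\xi,\qquad \mathrm{KL}(\mu\|\nu_F)\le\mathbf E[F(\theta)-\ell(\theta)]+\xi .$$

*Proof.* Write $\nu=\nu_F$, and let $\mu_i$ be the law of $\theta_i$. Couple $\theta_i$ optimally with $X\sim\nu$, and then call the oracle. Since $\ell_i\le F$,

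$$\|\theta_i-h\nabla\ell_i-X\|^2\le\|\theta_i-X\|^2+2h\big(F(X)-\ell_i(\theta_i)\big)+h^2\Lambda^2 .$$

Take expectations, apply (d), and use $\mathbf E_\nu F+\mathrm{KL}(\nu\|\gamma)=\Phi(F)$. This gives

$$W_2^2(\mu_{i+1},\nu)\le W_2^2(\mu_i,\nu)+2h\big(\Phi(F)-\mathbf E\ell_i(\theta_i)-\mathrm{KL}(\mu_{i+1}\|\gamma)\big)+h^2\Lambda^2 .$$

Sum over $i<K^2$. Because $\mu_0=\gamma$, replacing each $\mathrm{KL}(\mu_{i+1}\|\gamma)$ by $\mathrm{KL}(\mu_i\|\gamma)$ does not increase their sum. By (c),

$$\frac1{K^2}\sum_{i<K^2}\big(\mathbf E\ell_i(\theta_i)+\mathrm{KL}(\mu_i\|\gamma)\big)\le\Phi(F)+\frac{\Lambda^2}{2hK^2}+\frac{h\Lambda^2}2=\Phi(F)+\xi .$$

Convexity of relative entropy gives the first claim. The identity in (a) gives the second. ∎

*Proof of Theorem 4.2.* If the endpoint $\theta$ had law $\gamma$, then $Y$ would be a Brownian motion and $\mathbf Ee^Z$ would equal $1$. Changing the endpoint law to $\mu$ leaves the conditional law of $(Y,u_0,\dots,u_{K-1})$ given $\theta$ unchanged. The two joint laws therefore have relative entropy $\mathrm{KL}(\mu\|\gamma)$. By (a), $\mathbf EZ\le\mathrm{KL}(\mu\|\gamma)$, and Lemma 4.3 proves the upper bound.

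For the lower bound put $\kappa=\Delta+\xi$. Lemma 4.3 gives $\mathrm{KL}(\mu\|\nu_F)\le\kappa$. Let $\mu^{(k)}$ be the conditional law of $(\theta-Y_k)/\sigma_k$ given $Y_k$. If $\theta$ had law $\nu_F$, this conditional law would be $\nu^{(k)}=\nu_{F^{(k)}}$. The chain rule for relative entropy gives

$$\mathbf E\,\mathrm{KL}(\mu^{(k)}\|\nu^{(k)})\le\kappa. \tag{4}$$

Write $v_k=v(k/K)$. The mean of $\mu^{(k)}$ is $\sigma_kv_k$. By (3), the output law of an inner chain, given $Y_k$, has mean $\sigma_k\mathbf E[u_k\mid Y_k]$. Lemma 4.3, applied conditionally, shows that this law also has expected relative entropy at most $\kappa$ from $\nu^{(k)}$.

Compare both means with the mean of $\nu^{(k)}$ using (b). The total conditional variance of $u_k$ is at most $\Lambda^2/K=\xi$, so

$$\mathbf E\|v_k-u_k\|^2\le 8\kappa/\sigma_k^2+\xi .$$

We have $\mathbf E[Y_{k+1}-Y_k\mid Y_k,u_k]=v_k/K$ and $\sum_k1/(K\sigma_k^2)\le1+\log K$. Therefore

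$$\begin{aligned}\mathbf EZ&=\frac1{2K}\sum_{k<K}\big(\mathbf E\|v_k\|^2-\mathbf E\|v_k-u_k\|^2\big)\\&\ge\frac1{2K}\sum_{k<K}\mathbf E\|v_k\|^2-4\kappa(1+\log K)-\frac\xi2 .\end{aligned} \tag{5}$$

It remains to compare this sum with $\mathrm{KL}(\mu\|\gamma)$. Put $H=\mathrm{KL}(\mu^{(K-1)}\|\gamma)$, which is almost surely finite. Apply the chain rule at time $1-1/K$. By (e), the function $\mathbf E\|v(t)\|^2$ is nondecreasing and

$$\mathrm{KL}(\mu\|\gamma)=\frac12\int_0^{1-1/K}\mathbf E\|v(t)\|^2dt+\mathbf EH\le\frac1{2K}\sum_{k<K}\mathbf E\|v_k\|^2+\mathbf EH. \tag{6}$$

The function $\varphi=F^{(K-1)}$ is $\sqrt\xi$-Lipschitz. By (a), Jensen's inequality, and (b),

$$H-\mathrm{KL}(\mu^{(K-1)}\|\nu^{(K-1)})\le\mathbf E_\gamma\varphi-\mathbf E_{\mu^{(K-1)}}\varphi\le\sqrt{2\xi H}\le\xi+H/2 .$$

Together with (4), this gives $\mathbf EH\le2\kappa+2\xi$. Finally, (a) gives $\mathbf E\ell(\theta)+\mathrm{KL}(\mu\|\gamma)\ge\Phi(F)-\Delta$. Combining these bounds with (5) and (6),

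$$\mathbf ES\ge\Phi(F)-\Delta-(6+4\log K)\kappa-\tfrac52\xi\ge\Phi(F)-(9+4\log K)\kappa .\qquad ∎$$

### 4.3 Method overview

Fix an accuracy $\varepsilon$, a resolution $\rho$, and a failure probability $\delta$, all in $(0,1)$. For a large absolute constant $C_1$, set

$$\lambda=\frac{\varepsilon w}{2R},\qquad\beta=\frac{8w}{\rho R},\qquad\Lambda=(\lambda+2\beta)R,\qquad K=\Big\lceil\frac{C_1}{\rho^2\varepsilon^2}\log\frac2{\rho\varepsilon}\Big\rceil .$$

These choices give $1\le w\le\Lambda\le17w/\rho$. The method has three steps.

1. **Scoring.** For each representative $x_j$, use the cuts (2) to draw $\lceil8\log(J/\delta)\rceil$ batches of $324K^2$ independent scores for $F_{x_j}$. Let $\hat\Phi_j$ be the median of the batch means, minus $2\xi$.
2. **Aggregation.** Compute
$$\hat L=-\frac1\lambda\log\sum_{j=1}^J|\mathcal O_j|\,e^{-\hat\Phi_j}.$$
3. **Deployment.** For error probability $\alpha$, put $q_\alpha=R\sqrt{2\log(1/\alpha)}$. On new instances, use $\hat L_\alpha=\hat L-q_\alpha$ as an additional lower bound in the solver's termination test.

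## 5 Theoretical guarantees

We show that $\hat L$ is valid for every heuristic and nearly tight for accurate ones. We then bound the stopping time and prove that some loss of accuracy is unavoidable.

### 5.1 Validity and tightness

**Theorem 5.1.** *Under Assumption 3.1, the method makes $O(JK^6\log(2J/\delta))$ heuristic calls. There is an absolute constant $c_1>0$ such that the following hold with probability at least $1-\delta$.*

1. *Whatever the heuristic, $\hat L\le\bar z$.*
2. *Suppose that*
$$\log\big(2N(\sqrt\rho R)\big)\le\varepsilon^2w^2/12, \tag{7}$$
*and that each call has expected suboptimality at most $\eta Rw$, where*
$$\eta=\frac{c_1\rho\varepsilon^2}{\log(2/(\rho\varepsilon))}.$$
*Then also $\hat L\ge\bar z-\varepsilon Rw$.*

*Proof.* We first bound the variance of one score for $F=F_{x_j}$, without assuming that the heuristic is accurate. At the query point, the returned cut lies between $F$ and the cut of $x^\circ$. These two functions agree at $0$, so

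$$|\ell(\theta)-F(0)|\le(\Lambda/R)A(\theta).$$

By (1) and (3), the right side has $L^2$ norm at most $\Lambda w+\Lambda+\Lambda^2\le3\Lambda^2$. Also $\Phi(F)\le\mathbf E_\gamma F\le F(0)+\Lambda w$. Lemma 4.3 therefore gives $\mathrm{KL}(\mu\|\gamma)\le5\Lambda^2$.

Let $M=\sum_ku_k^T(Y_{k+1}-Y_k)$. If the endpoint had law $\gamma$, we would have $\mathbf Ee^{tM}\le e^{t^2\Lambda^2/2}$ for all real $t$. Averaging over $t\sim\mathcal N(0,1/(2\Lambda^2))$ would give $\mathbf Ee^{M^2/(4\Lambda^2)}\le\sqrt2$. By (a), under the actual law,

$$\mathbf EM^2\le4\Lambda^2(5\Lambda^2+\log\sqrt2)\le25\Lambda^4 .$$

Since $|Z-M|\le\Lambda^2/2$, the score has standard deviation at most $9\Lambda^2=9K\xi$.

By Chebyshev's inequality, a batch mean is within $\xi$ of $\mathbf ES$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, all $J$ medians are this accurate with probability at least $1-\delta$. We work on that event.

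Theorem 4.2 gives $\hat\Phi_j\le\Phi(F_{x_j})$. A symmetry satisfies $F_{\pi(x)}(O\theta)=F_x(\theta)$, so $\Phi(F_x)$ is constant on orbits. Hence $\hat L\le D(\lambda,\beta)\le\bar z$, which proves the first claim.

For the second claim, the expected slack of each call is at most $\Delta=\beta\eta Rw=8\eta w^2/\rho$. Theorem 4.2 gives

$$\hat\Phi_j\ge\Phi(F_{x_j})-(12+4\log K)(\Delta+\xi).$$

Apply Theorem 4.1 with $r=\sqrt\rho R$, for which $\beta=2\beta_0$. We obtain

$$\bar z-\hat L\le\lambda R^2+\frac{\log(2N(r))+(12+4\log K)\Delta+(12+4\log K)\xi}{\lambda}.$$

Each term of the numerator is at most $\varepsilon^2w^2/12$. For the first, this is (7). For the third, use $\xi\le289w^2/(\rho^2K)$ and take $C_1$ large. For the second, take $c_1$ small. The right side is then at most $\varepsilon Rw/2+\varepsilon Rw/2$. ∎

**Remark (relative accuracy).** By (3), each outer query satisfies $\mathbf EA\le Rw+R\Lambda$. An inner query is a contracted outer query plus bridge noise plus a contracted inner iterate. Every query therefore satisfies

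$$\mathbf EA\le3Rw+2R\Lambda\le37Rw/\rho .$$

The accuracy hypothesis thus holds if, at every $\theta$, the expected suboptimality is at most $(\eta\rho/37)A(\theta)$. When $c_0=0$ we have $|z^\star|\le A$, so relative error $\eta\rho/37$ suffices.

### 5.2 Time to termination

Let $U_\theta(t)$ be the incumbent value of any solver on a new instance $\theta\sim\gamma$. For an absolute tolerance $b$, let $\hat\tau$ be the first time that $U_\theta(t)-\hat L_\alpha\le b$.

**Corollary 5.2.** *Fix an outcome of the method on which the conclusions of Theorem 5.1 hold.*

1. *With probability at least $1-\alpha$ over $\theta$, we have $\hat L_\alpha\le z^\star(\theta)$. Any solution returned at time $\hat\tau$ then has suboptimality at most $b$.*
2. *Under the hypotheses of Theorem 5.1(2), with probability at least $1-\alpha$, the time $\hat\tau$ is no later than the first time that*
$$U_\theta(t)-z^\star(\theta)\le b-\varepsilon Rw-2q_\alpha .$$

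*Proof.* By (1), each of the events $z^\star\ge\bar z-q_\alpha$ and $z^\star\le\bar z+q_\alpha$ has probability at least $1-\alpha$. The first gives $\hat L_\alpha\le z^\star$. The second gives $z^\star-\hat L_\alpha\le\varepsilon Rw+2q_\alpha$. ∎

The number of calibration calls does not depend on $\alpha$. The margin $q_\alpha$ is small compared with $Rw$ whenever $\log(1/\alpha)$ is small compared with $\log|\mathcal X|$.

### 5.3 Limits on accuracy

The error of our bound is a fractional power of the error of the heuristic. Some such loss is necessary for every method that has the same information as ours.

**Proposition 5.3.** *Consider a method that is given the cost map, $R$, and the orbit sizes and representatives, and otherwise sees $\mathcal X$ only through the heuristic. Suppose that it satisfies Theorem 5.1(1). For every integer $k\ge16$ and $\eta=2/k$, there are arbitrarily large families with $J=1$, and heuristics with suboptimality at most $\eta A(\theta)$ for all $\theta$, such that*

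$$\mathbf P\big[\bar z-\hat L\ge\sqrt\eta\,Rw/8\big]\ge1-\delta .$$

*This holds for any number of calls.*

*Proof.* Let $c(\theta)=\theta$ and $p=2kB$. Let $E\subset\{\pm1\}^k$ consist of the vectors whose entries have product $1$. Write $\mathbf 1$ for the all-ones vector in $\mathbf R^k$, and define

$$\mathcal X_1=(\{\pm1\}^k\times\{\mathbf 1\})^B,\qquad\mathcal X_2=(E\times\{\mathbf 1,-\mathbf 1\})^B .$$

Both sets are groups of order $2^{kB}$ under coordinatewise multiplication. Each is thus a single orbit with the all-ones vector as representative. In both cases $R=\sqrt p$ and $Rw\le p$.

Let the heuristic optimize exactly over $\mathcal X_1\cap\mathcal X_2$. The method then has the same output law on both families. On $\mathcal X_1$, the heuristic corrects the parity of each block by flipping at most one coordinate, the one with the smallest $|\theta_i|$ among the first $k$. Its suboptimality is therefore at most $(2/k)A(\theta)$.

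In $\mathcal X_2$, the parity constraint costs at most $2\sqrt{2/\pi}$ per block in expectation. The free sign of the second half gains $\sqrt{2k/\pi}$. Hence

$$\bar z_1-\bar z_2\ge B\sqrt{2/\pi}\,(\sqrt k-2)\ge p\sqrt\eta/8 .$$

Validity on $\mathcal X_2$ forces $\hat L\le\bar z_2$ with probability at least $1-\delta$. This proves the claim for $\mathcal X_1$. ∎

## 6 Problem families

Fix $k\ge2$. Constants in this section may depend on $k$. In the following two families $c(\theta)=\theta$.

**Sparse max-cut.** Take any connected graph with $n$ vertices and at most $kn$ edges. Let $\mathcal X$ consist of the edge vectors $(y_iy_j)_{ij}$ for $y\in\{\pm1\}^n$. Minimizing $\theta^Tx$ is max-cut in Ising form, and we measure gaps in this objective. Multiplication by an element of $\mathcal X$ is a symmetry, so $J=1$ and $|\mathcal X|=2^{n-1}$.

**Weighted constraint satisfaction.** Take $n$ variables with a common domain of size between $2$ and $k$. Take any list of at most $kn$ nonempty scopes, each of size at most $k$, that covers all variables. Each scope has a table of independent standard Gaussian costs, and $x$ indicates the selected table entries. Relabeling the values of a variable permutes the entries, so $J=1$.

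**Corollary 6.1.** *For either family, let $\epsilon\in(0,1/2]$ and $n\ge C_2\epsilon^{-2}\log(2/\alpha)$. With $\mathrm{poly}(1/\epsilon)\log(2/\delta)$ heuristic calls, we can compute $\hat L_\alpha$ so that the following hold with probability at least $1-\delta$. Consider the rule that stops when*

$$U_\theta(t)<0\quad\text{and}\quad U_\theta(t)-\hat L_\alpha\le\epsilon|U_\theta(t)| .$$

1. *Whatever the heuristic, the probability that the rule stops with relative gap above $\epsilon$ is at most $\alpha$.*
2. *Suppose that each call has expected suboptimality at most $c_2\epsilon^4n/\log^2(2/\epsilon)$. Relative error $c_3\epsilon^6/\log^3(2/\epsilon)$ on every instance suffices for this. Then $\bar z-\hat L\le\epsilon|\bar z|$. With probability at least $1-\alpha$, the rule stops by the first time that the true relative gap is at most $\epsilon/2$.*

*Proof.* In both families $R$ and $w$ are of order $\sqrt n$. Two solutions within distance $\sqrt\rho R$ differ in $O(\rho n)$ edges or variables, respectively. Hence $\log N(\sqrt\rho R)=O(\rho n\log(2/\rho))$.

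We next show that $-\bar z=\Omega(n)$. For max-cut, choose the signs optimally on a spanning tree. Each tree edge contributes $-\sqrt{2/\pi}$ in expectation, and each other edge contributes zero.

For constraint satisfaction, choose a sequence of at least $n/k$ scopes that covers the variables, with each scope containing a variable absent from the earlier ones. Assign the new variables of each scope to minimize its table. This selects the best of at least two independent entries, with expectation at most $-1/\sqrt\pi$. The other tables contribute zero in expectation.

Apply Theorem 5.1 with $\varepsilon$ a small multiple of $\epsilon$, and with $\rho$ a small multiple of $\varepsilon^2/\log(2/\varepsilon)$. For $C_2$ large, condition (7) holds and

$$\varepsilon Rw+2q_\alpha\le\frac\epsilon4(|\bar z|-q_\alpha).$$

The accuracy hypothesis follows from the assumption in part 2, directly or through the remark in Section 5.1. It gives $\bar z-\hat L\le\varepsilon Rw\le\epsilon|\bar z|$.

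If $\hat L_\alpha\le z^\star$, then at termination $U-z^\star\le\epsilon|U|\le\epsilon|z^\star|$. With Corollary 5.2, this proves part 1.

For part 2, with probability at least $1-\alpha$ we have $z^\star\le\bar z+q_\alpha<0$, and then $z^\star-\hat L_\alpha\le\epsilon|z^\star|/4$. Once $U\le z^\star+\epsilon|z^\star|/2$, we have $U<0$ and

$$U-\hat L_\alpha\le\tfrac34\epsilon|z^\star|\le\epsilon|U| .\qquad ∎$$

**Dense quadratic problems.** Theorem 5.1 also allows nonzero means and several orbits. Let $x=(y_iy_j)_{i\le j}$ for $y\in\{0,1\}^n$, with independent unit-variance Gaussian costs of any common mean. The orbits under permutations are the $n+1$ cardinality classes.

If two vectors $y$ differ in $s$ positions, their solutions are at distance at least $s/2$. Since $R\le n$, condition (7) holds for $\rho$ a small multiple of $\varepsilon^4/\log^2(2/\varepsilon)$ and $n$ a large multiple of $\varepsilon^{-2}$. A heuristic that meets the accuracy hypothesis then gives error $O(\varepsilon n^{3/2})$ after $n\,\mathrm{poly}(1/\varepsilon)\log(n/\delta)$ calls.

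## 7 Conclusion

On Gaussian cost families with few known orbits, early stopping can be calibrated without proving or even finding an optimal solution. Feasible solutions give cuts in cost space, and these cuts give a statistical lower bound that is valid for every heuristic. When solutions are not too clustered, the bound becomes tight as the heuristic becomes accurate on the queried instances. For the sparse families of Section 6, the number of calls does not depend on the problem size.

**Limitations.** The feasible set must be fixed, the costs Gaussian, and the orbits known. The benchmark families of Clarke and Stellato (2026) do not meet these assumptions. Tightness requires accuracy on our perturbed instances, which accuracy under $\gamma$ alone does not imply. A heuristic that fails on those instances gives a weak but valid bound.

The polynomial in $1/\epsilon$ has high degree, and we report no experiments. The result is a complexity guarantee and is not yet a practical procedure. The best possible exponent relating the heuristic's error to the error of the bound remains open.
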